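\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem*{problemE}{Problem $\mathbf{1'}$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Monge--Kantorovich Optimal Transport Under Distributed Flow-rate Constraints:\\ Uniqueness and Monge Maps for Regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider transport of least kinetic energy between two distributions on $\R^n$ when the flow-rate is bounded, at every point and time, by a capacity $r(x)\in[0,\infty]$. We prove an analogue of Brenier's theorem in every dimension: the optimal schedule is unique and is carried by a flow of maps along which particles do not collide in transit. We assume that the horizon exceeds the feasibility threshold and that the initial distribution is absolutely continuous. The capacity is continuous, is $C^2$ where finite, and obeys derivative bounds that let it blow up like $\mathrm{dist}^{-\alpha}$ for $\alpha>n$. Near the closure of $\{r<\infty\}$, both marginals have locally Lipschitz densities with locally finite Fisher information; elsewhere they may be rough. A restriction on the blow-up is needed: for $n\ge2$ and every $0<\alpha<n-1$ we give an example with smooth marginals and more than one optimal coupling.

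\medskip
\noindent\emph{Key words:} Optimal mass transport, Flow-rate constraints, Porous media, Monge maps, Uniqueness.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal Mass Transport (OMT) asks how to move a supply $\mu$ onto a demand $\nu$ at least cost. Monge posed the question for maps, and Kantorovich relaxed it to a linear program over couplings. Much of the modern theory rests on Brenier's theorem \cite{Br91,Vi}: for the quadratic cost and an absolutely continuous supply, the optimal coupling is unique and is a map. Benamou and Brenier \cite{BB} rewrote this cost as the kinetic energy of a flow, which makes it possible to constrain what happens along the way.

Constraints of several kinds have been studied, among them congestion costs \cite{CJS} and bounds on the coupling \cite{KM}, on the displacement \cite{JS}, and on the density \cite{CMS,GK}. Stephanovitch, Dong and Georgiou \cite{SDG} bounded the \emph{flow-rate}, that is, density times speed, at a single toll on the line. Dong, Stephanovitch and Georgiou \cite{DSG} then treated the crossing time as an additional marginal. They proved uniqueness for one toll on the line and observed that a point toll in higher dimensions leaves the coupling undetermined. They closed by posing, as an open problem, the extension to flux constraints that are distributed over a medium. Since then, \cite{DJK26} has carried the toll model to networks, with uniqueness on line graphs. Numerical methods for constraints on the momentum field are given in \cite{KN,DJK25}. The paper \cite{DJK25} also states uniqueness of the Eulerian minimizer under the Greenshields bound of traffic theory. That bound caps both density and speed, and does not include the one considered here.

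In the present work we treat the distributed problem
\[
\min\int_0^{t_f}\!\!\int_{\R^n}|v|^2\rho\,dx\,dt,\qquad
\partial_t\rho+\nabla\!\cdot(\rho v)=0,\quad \rho_0=\mu,\quad\rho_{t_f}=\nu,\quad \rho|v|\le r(x),
\]
together with its Kantorovich form on the space of paths. Our main result, Theorem~\ref{thm:main}, is that both problems have exactly one solution, and that this solution is a flow of maps which are injective before the final time. It holds in every dimension when $\mu$ is absolutely continuous, $t_f$ exceeds the feasibility threshold, and the following two conditions are met (see (A1) and (A2) below). First, $r:\R^n\to[0,\infty]$ is continuous and is $C^2$ where finite. It may vanish, and it may blow up at the edge of the medium $\{r<\infty\}$, subject to derivative bounds modeled on $\mathrm{dist}^{-\alpha}$ with $\alpha>n$. Second, near the closure of the medium the marginals have locally Lipschitz densities with locally finite Fisher information. The second condition is automatic when the supports of $\mu$ and $\nu$ stay away from the medium. For $\alpha<n-1$ uniqueness can fail (Proposition~\ref{prop:counter}).

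Convexity alone does not give the result. The kinetic energy is homogeneous of degree one in $(\rho,\rho v)$, so it only shows that two minimizers share a velocity field. There is no strictly convex term in $\rho$, as there is in mean field planning \cite{OPS}, and the velocity field has no evident regularity.

The key idea is to deform an optimal flow by a random diffeomorphism of size $\delta$ and to average. Averaging lowers the kinetic energy by the variance of the velocity at scale $\delta$. If admissibility can be restored at cost $O(\delta^2)$, then this variance is $O(\delta^2)$, and we show that such a bound keeps trajectories apart. Obtaining Sobolev-type bounds from perturbations of second-order cost is an established method; see Brenier \cite{Br99} and \cite{CMS,Sa,GM}. Our passage from such a bound to trajectories is a variant of the logarithmic estimate of Crippa and De Lellis \cite{CD}, with a Cauchy--Schwarz inequality across scales in the spirit of \cite{CJ}.

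Two obstacles are particular to flow-rate constraints. The usual way to preserve the marginals is to switch the deformation on and off in time, but this changes the flow-rate at first order. We keep the deformation independent of time and restore the marginals during an extra time $O(\delta^2)$. Also, near the edge of the medium the averaged flow may exceed the capacity by a fraction much larger than $\delta^2$. However, averaging frees half of the capacity where $r$ is very large, and an iteration over scales shows that this compensates for the excess.

Below, in Section~\ref{sec:form} we formulate the problem and prove existence. In Section~\ref{sec:unique} we prove uniqueness and the Monge property. Section~\ref{sec:cases} presents two case studies, the second of which is the counterexample, and Section~\ref{sec:concl} lists what remains open.

\section{Monge--Kantorovich transport through a medium}\label{sec:form}

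With finitely many tolls, a schedule is a joint law of origin, destination and crossing times \cite{DSG}. When every point acts as a toll, the schedule has to record the whole path. Let $\Omega=C([0,t_f];\R^n)$. A \emph{plan} is a probability measure $\pi$ on $\Omega$, concentrated on absolutely continuous paths, with finite action
\[
J(\pi)=\int_\Omega\int_0^{t_f}|\dot\gamma_t|^2\,dt\,\pi(d\gamma).
\]
We write $\rho_t$ for the law of $\gamma_t$. The \emph{flow-rate} of $\pi$ is the measure $\sigma_\pi$ on $[0,t_f]\times\R^n$ given by
\[
\int\psi\,d\sigma_\pi=\int_\Omega\int_0^{t_f}\psi(t,\gamma_t)\,|\dot\gamma_t|\,dt\,\pi(d\gamma).
\]
It is a time-resolved version of the traffic intensity of \cite{CJS}. Throughout, the \emph{capacity} $r:\R^n\to[0,\infty]$ is continuous, and the \emph{medium} is the open set $M=\{r<\infty\}$.

\begin{problem}\label{prob:main}
Given probability measures $\mu,\nu$ on $\R^n$, minimize $J(\pi)$ over plans with $\rho_0=\mu$, $\rho_{t_f}=\nu$ and
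\[
\sigma_\pi\le r(x)\,dt\,dx\quad\text{on }[0,t_f]\times M .
\]
\end{problem}

We also use the Eulerian description. A \emph{flow} on a time interval is a narrowly continuous curve of probability measures $\rho_t$, together with a Borel field $v$ of finite action $\iint|v|^2d\rho_t\,dt$, such that $\partial_t\rho+\nabla\!\cdot(\rho v)=0$ in the sense of distributions. Its \emph{flux} is $m_t=v_t\rho_t$, and fields with the same flux are identified. For a Borel function $w$ on $M$, the flow has \emph{load at most $w$} if $|m_t|\le w\,r\,dx$ on $M$ for a.e.\ $t$.

\begin{problemE}[Eulerian form]
Minimize the action over flows on $[0,t_f]$ from $\mu$ to $\nu$ with load at most $1$.
\end{problemE}

Every plan has an associated flow, in which $v(t,x)$ is the conditional mean of $\dot\gamma_t$ given $\gamma_t=x$. By Jensen's inequality its action is at most $J(\pi)$, with equality only if $\dot\gamma_t=v(t,\gamma_t)$ a.e., and $|m_t|\,dt\le\sigma_\pi$. Conversely, by the superposition principle \cite[Theorem 8.2.1]{AGS}, for every flow there is a plan with the same $\rho_t$ that is concentrated on integral curves of $v$. This plan has the same action, and $\sigma_\pi=|m_t|\,dt$. Hence the two problems have the same value $V$, and both constructions send minimizers to minimizers.

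Running a plan or a flow $c$ times faster multiplies both its action and its load by $c$. The feasible horizons therefore form a half-line, and we set
\[
t_*=\inf\{t_f>0:\ \text{Problem \ref{prob:main} has an admissible plan}\}\in[0,\infty].
\]
The condition $t_f>t_*$ takes the place of the condition $rt_f>1$ of \cite{DSG}.

\begin{proposition}[Existence]\label{prop:exist}
If $t_f>t_*$, Problem~\ref{prob:main} has a minimizer.
\end{proposition}

\begin{proof}
Sets of paths on which $|\gamma_0|$ and $\int|\dot\gamma|^2dt$ are bounded are relatively compact in $\Omega$. Thus a minimizing sequence $\pi_k$ is tight, and a subsequence converges narrowly to some $\pi$ with the same marginals and $J(\pi)\le V$. Let $0\le\psi\in C_c([0,t_f]\times M)$ and $\varepsilon>0$. The functional $\gamma\mapsto\int(\psi(t,\gamma_t)|\dot\gamma_t|+\varepsilon|\dot\gamma_t|^2)dt$, set to $+\infty$ outside $H^1$, is lower semicontinuous on $\Omega$. Hence $\int\psi\,d\sigma_\pi\le\iint\psi r\,dt\,dx+\varepsilon V$, and we let $\varepsilon\to0$.
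\end{proof}

For uniqueness we make two assumptions.

\begin{itemize}
\item[(A1)] $r\in C^2(M)$, and there is $\theta\in(0,1/n)$ such that on each bounded subset of $M$, for some constant $C$,
\begin{equation}\label{eq:A1}
|\nabla r|\le C(1+r)^{1+\theta},\qquad |\nabla^2r|\le C(1+r)^{1+2\theta}.
\end{equation}
\item[(A2)] There is an open set $U\supset\overline M$ on which each of $\mu,\nu$ has a locally Lipschitz density whose square root lies in $H^1_{\rm loc}(U)$.
\end{itemize}

Assumption (A1) holds for every finite nonnegative $r\in C^2(\R^n)$, in particular for a constant capacity. It also holds, with $\theta=1/\alpha$, for $r=(a_+)^{-\alpha}$ with $a\in C^2(\R^n)$ and $\alpha>n$. Assumption (A2) holds for all $C^2$ densities, since the square root of a nonnegative $C^2$ function is locally Lipschitz. It also holds for arbitrary measures whose supports do not meet $\overline M$.

\begin{remark}[Feasibility]\label{rem:feas}
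Under (A2), $t_*<\infty$ whenever $\mu$ and $\nu$ have compact supports in one connected component $G$ of $\{r>0\}$. To see this, first move each particle of $\mu$ along a short segment, with displacement uniform in a small ball. This produces a bounded density. Cut it into finitely many small pieces and translate these along polygonal lines into a fixed ball compactly contained in $G$. Do the same for $\nu$, and join the two resulting densities by straight lines with independent endpoints. The plan so obtained stays in a compact subset of $G$ and has bounded speed and bounded density on $M$. It becomes admissible when it is run slowly enough.
\end{remark}

\section{Uniqueness and Monge maps}\label{sec:unique}

Throughout this section (A1) and (A2) hold and $t_f>t_*$. We fix an arbitrary minimizer $\pi$ of Problem~\ref{prob:main} and denote its flow by $(\rho,v)$. Our aim is to show that, apart from a null set, its paths do not meet.

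\subsection{The prices of capacity and time}

We begin with a lemma that bounds what can be gained by exceeding the capacity or the horizon. Let $\mathcal B$ be the Banach space of bounded Borel functions on $M$ with the supremum norm.

\begin{lemma}[Prices]\label{lem:price}
There are a positive linear functional $\ell$ on $\mathcal B$ and a constant $H\ge0$ with the following property. If a flow from $\mu$ to $\nu$ has duration $t_f+\tau$ with $\tau\ge0$, action $A$, and load at most $w\in\mathcal B$, then
\begin{equation}\label{eq:price}
A+\ell(w-1)+H\tau\ \ge\ V .
\end{equation}
Moreover, $\int|v_t|^2d\rho_t\le H$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
For $w\in\mathcal B$, let $W(w)\in[0,\infty]$ be the infimum of the action over flows on $[0,t_f]$ from $\mu$ to $\nu$ with load at most $w$. Then $W$ is convex and nonincreasing, and $W(1)=V$. Some horizon $t'<t_f$ is feasible, and slowing down the corresponding flow shows that $W(t'/t_f)<\infty$. Thus $W$ is bounded near the constant function $1$. A convex function is continuous and subdifferentiable at any point near which it is bounded \cite[Chapter I]{ET}. So there is $\ell\in\mathcal B^*$ with
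\[
W(w)\ge V-\ell(w-1)\qquad\text{for all }w\in\mathcal B ,
\]
and $\ell$ is positive because $W$ is nonincreasing.

Set $H=(V+\ell(1))/t_f$. Given a flow as in the statement, run it $c=1+\tau/t_f$ times faster. We get $cA\ge V-\ell(cw-1)$, that is,
\[
A+\ell(w)\ge Ht_f/c\ge Ht_f-H\tau .
\]
This is \eqref{eq:price}.

Finally, slow the optimal flow by a factor $1+s$ on a time interval $I$. The load remains at most $1$ and the duration grows by $s|I|$, so \eqref{eq:price} gives $\frac{s}{1+s}\int_I\int|v_t|^2d\rho_t\,dt\le Hs|I|$. Divide by $s$ and let $s\downarrow0$. Since $I$ is arbitrary, the last claim follows.
\end{proof}

We will use only linearity and positivity of $\ell$, and not any representation of it by a measure.

\subsection{A randomly deformed competitor}

Fix $\chi\in C_c^\infty(U\cap\{r>0\})$ with $0\le\chi\le1$, and put $\zeta=\chi^2$ and $K=\operatorname{supp}\zeta$. There is $r_0\in(0,1]$ with $r\ge r_0$ on $K$. In this subsection $\delta>0$ is small, and $C$ denotes constants that may depend on the data and on $\zeta$, but not on $\delta$ or on the point and time considered.

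For small $z\in\R^n$, the map
\[
\Phi_z(x)=x+\zeta(x)z
\]
is a diffeomorphism of $\R^n$. It is the identity outside $K$, and so it maps $K$ onto itself. Its inverse $\Psi_z(y)$ is smooth in $(z,y)$. If $x=\Psi_z(y)$, then $|\zeta(y)-\zeta(x)|\le\|\nabla\zeta\|_\infty|z|\,\zeta(x)\le\zeta(x)/2$. Differentiating $x+\zeta(x)z=y$ gives $\partial_z\Psi_z(y)=-\zeta(x)D\Phi_z(x)^{-1}$. Differentiating once more, we obtain
\begin{equation}\label{eq:Psi}
\tfrac23\zeta(y)\le\zeta(\Psi_z(y))\le2\zeta(y),\qquad
|\partial_z\Psi_z(y)|+|\partial_z^2\Psi_z(y)|\le C\zeta(y).
\end{equation}

Let $\gamma$ have law $\pi$, and let $\eta$ be independent of $\gamma$ and uniform in the unit ball. Set $Y_t=\Phi_{\delta\eta}(\gamma_t)$. Let $(\rho^\delta,v^\delta)$ be the flow associated with the law of $Y$, with a fixed Borel version of $v^\delta$. Its flux is
\begin{equation}\label{eq:flux}
m^\delta_t=\E\big[(\Phi_{\delta\eta})_\sharp(D\Phi_{\delta\eta}\,m_t)\big].
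\end{equation}
The quantity to be estimated is the velocity variance
\[
\mathcal D(\delta)=\E\int_0^{t_f}|\dot Y_t-v^\delta(t,Y_t)|^2dt .
\]
Since $\dot Y_t=\dot\gamma_t+\delta(\nabla\zeta(\gamma_t)\cdot\dot\gamma_t)\eta$ and $\E\eta=0$, we have $\E\int|\dot Y_t|^2dt\le V+C\delta^2$. As $v^\delta(t,Y_t)$ is the conditional mean of $\dot Y_t$ given $Y_t$, it follows that
\begin{equation}\label{eq:gain}
\int_0^{t_f}\!\!\int|v^\delta|^2d\rho^\delta_t\,dt\ \le\ V+C\delta^2-\mathcal D(\delta).
\end{equation}
The averaged flow may violate both the capacity and the marginals. The next two lemmas deal with these in turn. On $M$ we write
\[
\lambda=\zeta\,r^{1/n},\qquad \beta=n\theta\in(0,1),\qquad\text{so that}\quad \zeta r^\theta=\zeta^{1-\beta}\lambda^\beta\le\lambda^\beta .
\]

\begin{lemma}[Load]\label{lem:load}
There are constants $\Lambda,C>0$ such that, for all small $\delta$, the flow $(\rho^\delta,v^\delta)$ has load at most
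\[
w_\delta=\begin{cases}\frac12&\text{on }\{\lambda>\Lambda/\delta\},\\[2pt]
1+C\delta^2(1+\lambda^{2\beta})&\text{on }\{\lambda\le\Lambda/\delta\}.\end{cases}
\]
\end{lemma}

\begin{proof}
Fix a time $t$ at which $|m_t|(\R^n)\le\sqrt H$ and $m_t$ has a density on $M$ bounded by $r$. By Lemma~\ref{lem:price}, almost every $t$ qualifies. Outside $K$ we have $m_t^\delta=m_t$, so we only need to consider $K\cap M$.

\emph{Large $\lambda$.} Points with $\zeta(x)=0$ are fixed by $\Phi_{\delta\eta}$. If $\zeta(x)>0$, then $\Phi_{\delta\eta}(x)$ is uniform in the ball of radius $\delta\zeta(x)$ about $x$. By \eqref{eq:Psi}, its density at $y$ is at most $C(\delta\zeta(y))^{-n}$. Therefore, on $\{\zeta>0\}\cap M$, the measure $|m^\delta_t|$ has a density bounded by
\[
C_1(\delta\zeta)^{-n}=C_1(\delta\lambda)^{-n}\,r
\]
for some $C_1>0$. The first case follows with $\Lambda=(2C_1)^{1/n}$.

\emph{Moderate $\lambda$.} Let $y\in K\cap M$ satisfy $\lambda(y)\le\Lambda/\delta$. Since $r(y)\ge r_0$,
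\begin{equation}\label{eq:small}
\delta\,\zeta(y)(1+r(y))^\theta\le C\delta\lambda(y)^\beta\le C\delta^{1-\beta}.
\end{equation}
The function $b=(1+r)^{-\theta}$ is continuous on $\R^n$ and vanishes outside $M$. By \eqref{eq:A1} its gradient is bounded on bounded subsets of $M$, so $b$ is Lipschitz on every ball. For $|z|\le\delta$ we have $|\Psi_z(y)-y|\le2\delta\zeta(y)$. Thus \eqref{eq:small} gives $b(\Psi_z(y))\ge b(y)/2$ once $\delta$ is small, uniformly in $y$. Consequently
\begin{equation}\label{eq:comp}
\Psi_z(y)\in M\quad\text{and}\quad 1+r(\Psi_z(y))\le Cr(y)\qquad\text{for }|z|\le\delta .
\end{equation}
By \eqref{eq:flux} and a change of variables, on the set of such $y$ the measure $m^\delta_t$ has the density
\[
m_t^\delta(y)=\E\big[L_{\delta\eta}\,m_t(\Psi_{\delta\eta}(y))\big],\qquad
L_z=\det D\Psi_z(y)\;D\Phi_z(\Psi_z(y)).
\]
For any unit vector $\omega$ we deduce
\[
\omega\cdot m_t^\delta(y)\le\E\,h(\delta\eta),\qquad h(z)=|L_z^{\top}\omega|\;r(\Psi_z(y)).
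\]
As $L_0$ is the identity, $h(0)=r(y)$, and $|L_z^\top\omega|$ has bounded first and second derivatives for small $z$. By \eqref{eq:A1}, \eqref{eq:Psi} and \eqref{eq:comp}, for $|z|\le\delta$,
\[
|\nabla^2h(z)|\le C\big(r+\zeta r^{1+\theta}+\zeta^2r^{1+2\theta}\big)(y)\le Cr(y)\big(1+\lambda(y)^{2\beta}\big).
\]
The linear term in Taylor's formula has mean zero. Hence $\E\,h(\delta\eta)\le r(y)\big(1+C\delta^2(1+\lambda(y)^{2\beta})\big)$, and we take the supremum over $\omega$.
\end{proof}

\begin{lemma}[Restoring the marginals]\label{lem:repair}
There is a constant $N$ such that, for all small $\delta$, some flow joins $\mu$ to $\rho^\delta_0$ in time $N\delta^2$, with load at most $\frac12$ and action at most $C\delta^2$. The same holds for $\rho^\delta_{t_f}$ and $\nu$.
\end{lemma}

\begin{proof}
Consider the random path $s\mapsto\Phi_{s\eta}(\gamma_0)$, $s\in[0,\delta]$. Its flow $\mu^s$ joins $\mu$ to $\rho_0^\delta$, and its flux $j^s$ vanishes outside $K$. Let $f$ be the density of $\mu$ on $U$, and put
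\[
g_z=\big((\zeta f)\circ\Psi_z\big)\det D\Psi_z .
\]
On $K$ the measure $\mu^s$ has a density $f^s\ge\E\,g_{s\eta}$, because $\zeta\le1$. By the symmetry of $\eta$, the flux has the density
\[
j^s=\E[\eta\,g_{s\eta}]=\tfrac12\,\E\big[\eta\,(g_{s\eta}-g_{-s\eta})\big].
\]
By (A2), $\zeta f$ is Lipschitz and $q=\chi\sqrt f$ belongs to $H^1(\R^n)$. Therefore
\[
\|g_z-g_0\|_{L^\infty}\le C|z|,\qquad\|\sqrt{g_z}-\sqrt{g_0}\|_{L^2}\le C|z| .
\]
The second bound uses $\|q\circ\Psi_z-q\|_{L^2}\le C|z|\,\|\nabla q\|_{L^2}$, which follows by integrating $\nabla q$ along $s\mapsto\Psi_{sz}$.

The first bound gives $|j^s|\le Cs$. Factoring $g_{s\eta}-g_{-s\eta}$ as a difference of squares and applying the Cauchy--Schwarz inequality gives
\[
|j^s|^2\le f^s\;\E\big(\sqrt{g_{s\eta}}-\sqrt{g_{-s\eta}}\big)^2,\qquad\text{whence}\qquad\int_K\frac{|j^s|^2}{f^s}\,dy\le Cs^2 ,
\]
with the convention $0/0=0$. Now set $s=t/(N\delta)$ for $t\in[0,N\delta^2]$. The flux becomes $j^s/(N\delta)$. It is bounded by $C/N$, which is at most $r_0/2$ for a large fixed $N$. The action is at most $N\delta^2\cdot C\delta^2/(N\delta)^2=C\delta^2/N$. For $\nu$ we use the same construction and reverse time.
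\end{proof}

We can now prove the central estimate. The function $\lambda^{2\beta}$ in Lemma~\ref{lem:load} is unbounded in general, so the price of its truncations has to be estimated together with $\mathcal D$.

\begin{lemma}[Velocity variance]\label{lem:var}
For all large integers $k$, $\mathcal D(2^{-k})\le C\,4^{-k}$.
\end{lemma}

\begin{proof}
Place the two flows of Lemma~\ref{lem:repair} before and after $(\rho^\delta,v^\delta)$. The result joins $\mu$ to $\nu$ in time $t_f+2N\delta^2$. Its load is at most $w_\delta\in\mathcal B$, and by \eqref{eq:gain} its action is at most $V+C\delta^2-\mathcal D(\delta)$. Inequality \eqref{eq:price} gives $\mathcal D(\delta)\le C\delta^2+\ell(w_\delta-1)$, and so
\begin{equation}\label{eq:boot}
\mathcal D(\delta)+\tfrac12\,\ell\big(\one_{\{\lambda>\Lambda/\delta\}}\big)\le C\delta^2S(\delta),\qquad
S(\delta):=1+\ell\big(\lambda^{2\beta}\one_{\{\lambda\le\Lambda/\delta\}}\big)<\infty .
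\end{equation}
Both terms on the left are nonnegative. Using the positivity of $\ell$ and then the bound on the second term,
\[
S(\delta/2)-S(\delta)\le(2\Lambda/\delta)^{2\beta}\,\ell\big(\one_{\{\lambda>\Lambda/\delta\}}\big)\le C\delta^{2-2\beta}S(\delta).
\]
Since $\beta<1$, the product $\prod_k(1+C2^{-k(2-2\beta)})$ converges. Thus $S(2^{-k})$ is bounded, and \eqref{eq:boot} gives the claim.
\end{proof}

\subsection{Optimal paths do not meet}

Every point of $\R^n$ lies in $U\cap\{r>0\}$, in the free region $\R^n\setminus\overline M$, or in the impermeable set $\{r=0\}$. We treat these three sets in this order.

\begin{lemma}[In and near the medium]\label{lem:medium}
Let $B$ be an open ball whose closure lies in $U\cap\{r>0\}$. There is a Borel set $\Gamma_B$ with $\pi(\Gamma_B)=1$ and the following property. If $\gamma,\gamma'\in\Gamma_B$ remain in $B$ during an interval $I\subset[0,t_f]$ and agree at one time in $I$, then they agree on $I$.
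\end{lemma}

\begin{proof}
Choose $\chi=1$ on $B$ and put $\delta_k=2^{-k}$. For large $k$ define
\[
u_k(t,\gamma)^2=\frac{\one_B(\gamma_t)}{\delta_k^2\,|B(\gamma_t,\delta_k)|}\int_{B(\gamma_t,\delta_k)}|\dot\gamma_t-v^{\delta_k}(t,y)|^2dy,\qquad
G_k(\gamma)=\int_0^{t_f}u_k(t,\gamma)^2dt .
\]
While $\gamma_t\in B$ we have $Y_t=\gamma_t+\delta\eta$ and $\dot Y_t=\dot\gamma_t$. Hence $\int G_k\,d\pi\le\delta_k^{-2}\mathcal D(\delta_k)\le C$ by Lemma~\ref{lem:var}. The set $\Gamma_B$ of paths in $H^1$ with $\sum_kG_k(\gamma)/k^2<\infty$ therefore has full measure.

Let $\gamma,\gamma'$ be as in the statement and put $d(t)=|\gamma_t-\gamma_t'|$. If $d(t)\le\delta_k$, the two balls of radius $\delta_k$ about $\gamma_t$ and $\gamma'_t$ both contain the ball of radius $\delta_k/2$ about the midpoint. Comparing both velocities with $v^{\delta_k}(t,\cdot)$ in mean square on that smaller ball gives
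\begin{equation}\label{eq:twopoint}
|\dot\gamma_t-\dot\gamma'_t|\le2^{n/2}\delta_k\big(u_k(t,\gamma)+u_k(t,\gamma')\big)\qquad\text{for a.e.\ }t\in I\text{ with }d(t)\le\delta_k .
\end{equation}
Suppose that $d(t_0)=0<d(t_1)$ with $t_0,t_1\in I$. We take $t_0<t_1$, the other case being symmetric. For large $k$, let $s_k$ be the first time after $t_0$ at which $d=\delta_k$. The intervals $I_k=[s_{k+1},s_k]$ have disjoint interiors. On $I_k$ the distance goes from $\delta_k/2$ to $\delta_k$ without exceeding $\delta_k$. Integrating \eqref{eq:twopoint} over $I_k$ yields
\[
\tfrac12\le2^{n/2}|I_k|^{1/2}\big(G_k(\gamma)^{1/2}+G_k(\gamma')^{1/2}\big).
\]
Divide by $k$, sum over large $k$, and apply the Cauchy--Schwarz inequality:
\[
\sum_k\frac1k\le C\,t_f^{1/2}\Big(\sum_k\frac{G_k(\gamma)+G_k(\gamma')}{k^2}\Big)^{1/2}<\infty .
\]
This is a contradiction.
\end{proof}

\begin{lemma}[In the free region]\label{lem:free}
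Let $B$ be an open ball disjoint from $M$, and let $0\le s<s'\le t_f$. There is a Borel set $\Gamma_{B,s,s'}$ of full $\pi$-measure with the following property. If two of its paths remain in $B$ during $[s,s']$ and agree at a time $t\in(s,s')$, then they agree on $[s,s']$. The same holds for $t=s=0$ if $\mu$ is absolutely continuous, and for $t=s'=t_f$ if $\nu$ is.
\end{lemma}

\begin{proof}
Let $\pi'$ be the restriction of $\pi$ to the paths that remain in $B$ during $[s,s']$. Let $\mathcal W_2^2$ be the optimal quadratic transport cost between the marginals of $\pi'$ at times $s$ and $s'$. On $[s,s']$, replace the contribution of $\pi'$ to the flow by straight-line motion along an optimal coupling of these marginals. The new paths stay in $B$, so the new flow is admissible. By optimality of $\pi$,
\[
\iint_s^{s'}|\dot\gamma_t|^2dt\,d\pi'\le\frac{\mathcal W_2^2}{s'-s}\le\int\frac{|\gamma_{s'}-\gamma_s|^2}{s'-s}\,d\pi'\le\iint_s^{s'}|\dot\gamma_t|^2dt\,d\pi' .
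\]
Thus $\pi'$-a.e.\ path is affine on $[s,s']$, and the coupling of $(\gamma_s,\gamma_{s'})$ is optimal.

An optimal quadratic coupling is concentrated on a monotone set. If one marginal is absolutely continuous, it is concentrated on the graph of a map defined on that marginal \cite[Theorem 2.12]{Vi}. The second fact gives the assertions at $t=0$ and $t=t_f$. By the first, after a null set is removed, the differences $p=\gamma_s-\gamma'_s$ and $p'=\gamma_{s'}-\gamma'_{s'}$ satisfy $p\cdot p'\ge0$. If $(1-c)p+cp'=0$ for some $c\in(0,1)$, expanding the squared norm gives $p=p'=0$.
\end{proof}

\begin{lemma}[Impermeable points]\label{lem:wall}
For $\pi$-a.e.\ path, either the path is constant or it remains in $\{r>0\}$.
\end{lemma}

\begin{proof}
Fix a ball $B$. For $0<\varepsilon\le1$, let $\Omega_\varepsilon$ be the set of paths in $B$ that visit both $\{r=0\}$ and $\{r\ge\varepsilon\}$. Along such a path, $\varepsilon\le\int(\one_{\{0<r<\varepsilon\}}|\nabla r|)(\gamma_t)\,|\dot\gamma_t|\,dt$. The flow-rate constraint then gives
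\[
\pi(\Omega_\varepsilon)\le\frac{t_f}{\varepsilon}\int_{B\cap\{0<r<\varepsilon\}}|\nabla r|\,r\,dx\le C\,\big|B\cap\{0<r<\varepsilon\}\big| .
\]
As $\varepsilon\downarrow0$ the right side tends to zero while the sets $\Omega_\varepsilon$ increase, so all of them are null. Since $B$ is arbitrary, almost every path remains in $\{r>0\}$ or remains in $\{r=0\}$. Almost every path of the second kind is constant, because $\sigma_\pi$ vanishes on $[0,t_f]\times\{r=0\}$.
\end{proof}

Combining the last three lemmas gives the main result.

\begin{theorem}[Uniqueness and Monge maps]\label{thm:main}
Let $n\ge1$ and let $r:\R^n\to[0,\infty]$ be continuous. Assume (A1), (A2) and $t_f>t_*$.
\begin{enumerate}
\item[(i)] Every minimizer of Problem~\ref{prob:main} is concentrated on a set of paths no two of which occupy the same point at the same time $t\in(0,t_f)$.
\item[(ii)] If $\mu$ is absolutely continuous, then Problem~\ref{prob:main} has exactly one minimizer $\pi$, and Problem~$1'$ has exactly one minimizer $(\rho,v)$. There are a Borel set $E$ with $\mu(E)=1$ and a Borel map $X:E\to\Omega$ such that
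\[
\pi=X_\sharp\mu,\qquad\rho_t=(X_t)_\sharp\mu,\qquad X_t(x)=x+\int_0^tv(s,X_s(x))\,ds .
\]
The map $X_t$ is injective on $E$ for every $t<t_f$, and also for $t=t_f$ if $\nu$ is absolutely continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Minimizers exist by Proposition~\ref{prop:exist}. Let $\pi$ be one of them, with flow $(\rho,v)$. Cover $U\cap\{r>0\}$ by countably many balls as in Lemma~\ref{lem:medium}, and $\R^n\setminus\overline M$ by countably many balls as in Lemma~\ref{lem:free}. In the latter lemma let $s,s'$ range over the rational multiples of $t_f$ in $[0,t_f]$. Let $\Gamma$ be a Borel set of full measure, contained in all the resulting sets $\Gamma_B$ and $\Gamma_{B,s,s'}$, whose paths are integral curves of $v$ and satisfy the conclusion of Lemma~\ref{lem:wall}.

For $\gamma,\gamma'\in\Gamma$ consider the closed set $Z=\{t:\gamma_t=\gamma'_t\}$. If the two paths meet at a point where $r=0$, then both are constant, and they coincide. Otherwise each meeting point lies in one of the chosen balls, and both paths stay in that ball at nearby times. Lemmas~\ref{lem:medium} and~\ref{lem:free} then show that $Z\cap(0,t_f)$ is open. So either this set is empty or $\gamma=\gamma'$, which proves (i).

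Now let $\mu$ be absolutely continuous. If $0\in Z$, the same lemmas show that $Z$ contains an interval $[0,\varepsilon]$, and hence $\gamma=\gamma'$. Thus $\gamma\mapsto\gamma_t$ is injective on $\Gamma$ for every $t<t_f$. In the same way it is injective for $t=t_f$ if $\nu$ is absolutely continuous. By the Lusin--Souslin theorem, $E=\{\gamma_0:\gamma\in\Gamma\}$ is Borel and the inverse $X:E\to\Gamma$ of $\gamma\mapsto\gamma_0$ is Borel. Every probability measure that is concentrated on $\Gamma$ and has initial marginal $\mu$ equals $X_\sharp\mu$. In particular $\pi$ does, and the stated properties of $X$ follow.

Finally, let $\pi^a$ and $\pi^b$ be minimizers. The action and the flow-rate are linear in the plan, so $\frac12(\pi^a+\pi^b)$ is a minimizer too. Its set $\Gamma$ carries both $\pi^a$ and $\pi^b$, and therefore $\pi^a=\pi^b$. By the superposition principle, every minimizer of Problem~$1'$ is the flow of a minimizer of Problem~\ref{prob:main}, so it is unique as well.
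\end{proof}

When $r\equiv\infty$, part (ii) reduces to the existence and uniqueness of the Brenier map, which entered the proof through Lemma~\ref{lem:free}. When $r$ is finite everywhere, that lemma is not needed.

\section{Case studies: transport through a porous slab}\label{sec:cases}

We now compare two media that separate the supply from the demand. Let $n\ge2$ and write $x=(x_1,y)\in\R\times\R^{n-1}$.

Our first example is the slab
\[
r(x)=\big((1-x_1^2)_+\big)^{-\alpha}e^{-|y|^2},\qquad\alpha>n .
\]
Let $\mu$ be absolutely continuous with compact support in $\{x_1<-1\}$. Let $\nu$ be any probability measure with compact support in $\{x_1>1\}$. Then (A1) and (A2) hold, and $t_*<\infty$ by Remark~\ref{rem:feas}. Every path has length at least $2\varepsilon$ inside $\{|x_1|<\varepsilon\}$, so a feasible horizon satisfies $2\varepsilon\le t_f\int_{\{|x_1|<\varepsilon\}}r\,dx$. Letting $\varepsilon\to0$ gives $t_*\int e^{-|y|^2}dy\ge1$. Like a toll, the slab thus has finite total throughput. At a point toll, however, the cost depends only on distances to the toll, and the coupling is not determined \cite{DSG}. Here Theorem~\ref{thm:main} assigns a single path and a single destination to almost every particle, for every $t_f>t_*$.

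In our second example a free channel runs through the slab. If the capacity around the channel is integrable, a short horizon forces mass into the channel, where trajectories can be exchanged at no cost.

\begin{proposition}[Non-uniqueness]\label{prop:counter}
Let $n\ge2$ and $0<\alpha<n-1$, and set
\[
r(x)=\big((1-x_1^2)_+\,|y|\big)^{-\alpha}e^{-|y|^2}.
\]
Let $\mu$ and $\nu$ have smooth densities that are radial about $(-3,0)$ and $(3,0)$, respectively, and supported within distance $1$ of these points. Then $r$ is continuous, is $C^2$ on $M$, and satisfies \eqref{eq:A1} with $\theta=1/\alpha$. Also (A2) holds and $t_*=0$. Nevertheless, for all small $t_f>0$, Problem~\ref{prob:main} has two minimizers with different couplings of $(\gamma_0,\gamma_{t_f})$, and a minimizer whose coupling is not induced by a map.
\end{proposition}

\begin{proof}
Here $M=\{|x_1|<1,\ y\ne0\}$. On bounded subsets of $M$, the function $a=(1-x_1^2)|y|$ satisfies $|\nabla a|\le C$ and $|\nabla^2a|\le C/a$. This gives \eqref{eq:A1} with $\theta=1/\alpha$. The supports of $\mu$ and $\nu$ do not meet $\overline M$, so (A2) holds. Polygonal paths through $(-1,0)$ and $(1,0)$ avoid $M$, so every horizon is feasible.

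Since $\alpha<n-1$, the integral $Q$ of $r$ over $M\cap\{|x_1|<\frac12\}$ is finite. Let $t_f<1/Q$. The data are invariant under $R(x_1,y)=(x_1,-y)$. Averaging a minimizer with its image under $R$ gives an $R$-invariant minimizer $\pi$. Every path from the supply to the demand has length at least $1$ in $\{|x_1|<\frac12\}$. The mean length traveled in that region off the axis is at most $t_fQ<1$. Hence the set $\Omega_0$ of paths that touch the segment $\{|x_1|\le\frac12,\ y=0\}$ has $\pi(\Omega_0)>0$.

For $\gamma\in\Omega_0$, let $\hat\gamma$ follow $\gamma$ until it first touches the segment, and follow $R\gamma$ afterwards. This path is continuous because $R$ fixes the axis. Let $p(\gamma)$ be the product of the second coordinates of $\gamma_0$ and $\gamma_{t_f}$. Then $p\ne0$ almost surely, $p(R\gamma)=p(\gamma)$, and $p(\hat\gamma)=-p(\gamma)$. Define
\[
F_\pm(\gamma)=\begin{cases}\hat\gamma&\text{if }\gamma\in\Omega_0\text{ and }\pm p(\gamma)<0,\\ \gamma&\text{otherwise,}\end{cases}
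\qquad\pi_\pm=(F_\pm)_\sharp\pi .
\]
The maps $F_\pm$ commute with $R$, so $\pi_\pm$ are $R$-invariant. These maps also preserve the speed, and change the position at each time at most by $R$. Thus the marginals and flow-rates of $\pi_\pm$ agree with those of $\pi$ on $R$-invariant test functions. All these measures are $R$-invariant, so they are equal. The actions are equal too, and so $\pi_\pm$ are minimizers.

Their couplings differ, since $\pi_+(p>0)-\pi_-(p>0)=\pi(\Omega_0)>0$. If the coupling of the minimizer $\frac12(\pi_++\pi_-)$ were concentrated on the graph of a map, both couplings would be concentrated on that graph. Having the same first marginal, they would be equal.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For regular data, a distributed bound on the flow-rate preserves three basic features of quadratic transport: the optimal schedule is unique, mass does not split, and particles do not collide in transit. In particular, under the hypotheses of Theorem~\ref{thm:main}(ii), the convex Eulerian problem determines the individual trajectories and the origin--destination map, as well as the density and the flux.

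Three questions remain open. First, the theorem requires $\theta<1/n$, and Proposition~\ref{prop:counter} shows that it fails for every $\theta>1/(n-1)$. We have not settled the range in between. Second, the capacity has to be continuous, so sharp interfaces and walls at which $r$ jumps to zero are not covered. Third, we do not know whether (A2) can be weakened to absolute continuity. That assumption enters the proof of the theorem only through Lemma~\ref{lem:repair}. If a density jumps across a hypersurface inside the medium, undoing the averaging moves mass of order $\delta$ across that hypersurface. This takes time of order $\delta$, whereas our argument allows only $\delta^2$.

\end{document}
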